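# The Limits of Model Replacement in Asynchronous Federated Learning: Lower Bounds for Arbitrary Aggregation Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning, *model replacement* keeps the global model in the convex hull of the latest models of the $N$ clients. MR.AsyncFL is one such rule, with a reported $\mathcal O(T^{-1/4})$ rate after $T=N^2$ uploads. We ask how much any other choice of weights could gain, even with knowledge of the objective and of future arrivals. We consider many $L$-smooth nonconvex clients in high dimension, with exact gradients bounded by $G$ and objective weights at most $2/N$.

For step sizes $\mathcal O(1/L)$ and small $\varepsilon$, we prove that any convex averaging of client models needs $\Omega(\min\{N,G^2/\varepsilon^2\}/\varepsilon^2)$ uploads to reach gradient norm $\varepsilon$. For larger constant step sizes and long enough runs, every replacement rule has a worst-case time-averaged squared gradient of $\Omega(G^2/N)$, provided that staleness is $\mathcal O(N)$ and half of the clients are slower by a large constant factor.

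We then give a participation process under which the optimal time-averaged rate of replacement is $\Theta(N/T)$, for $T\ge N^2$, fixed $G$, and constant step sizes up to $e^{\Theta(T/N)}$. Under the same process, a rule that keeps outdated models in the average attains $\mathcal O(N^{2/3}/T)$. At $T=N^2$ these rates are $T^{-1/2}$ and $T^{-2/3}$.

## 1 Introduction

Federated learning trains a shared model on data that stays with its owners (McMahan et al., 2017). Since devices work at different speeds, asynchronous federated learning (AFL) lets the server act on each upload as it arrives. FedAsync (Xie et al., 2019) mixes the upload into the global model, where its weight then decays gradually.

MR.AsyncFL (Anonymous, n.d.) instead removes a client's previous model whenever a new one arrives. The global model is therefore always a convex combination of the latest client models. This invariant is also kept by the rolling versions of TWAFL (Chen et al., 2019) and FedAvg that serve as its baselines. The three methods differ only in their weights.

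It is natural to look for better weights. A server that caches one model per client has the memory needed for variance reduction, so one might hope for the $\mathcal O(N^{2/3}/T)$ rate of finite-sum optimization. Indeed, MISO attains this rate by averaging cached models, using long steps, uniform sampling and no staleness (Qian et al., 2019).

However, we show that the invariant rules this out once clients work at sufficiently different speeds. With moderate steps, progress can be made conditional on an average over many clients. With long steps, the fast clients create an instability that the slow clients are too late to cancel. Our contributions are as follows, under the function class of Assumption 1, large $N$, and objective weights at most $2/N$.

- For step sizes $\mathcal O(1/L)$, we prove that the best squared gradient of any averaging rule can be $\Omega(\min\{1,N/T,G/\sqrt T\})$. This holds for every arrival order and any number of local steps (Theorem 1).
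- For larger constant step sizes, one local step, and two-speed schedules with bounded staleness, we prove a time-averaged error floor of $\Omega(G^2/N)$ for every replacement rule. The run must satisfy $T\ge CN\log(\eta GT)$ (Theorem 2).
- We prove a matching $\mathcal O(N/T)$ bound for fixed weights when staleness is $\mathcal O(N)$ and $G$ is fixed (Theorem 3).
- We exhibit a participation process under which, for $T\ge N^2$ and step sizes up to $e^{\Theta(T/N)}$, discarding outdated models costs a factor $\Omega(N^{1/3})$ in the time-averaged rate (Theorem 4 and Corollary 1).

## 2 Related Work

### 2.1 Aggregation via Cached Models

MISO (Mairal, 2015) and Finito (Defazio et al., 2014b) average one cached gradient step per component. Mishchenko et al. (2020) brought this design to asynchronous convex optimization, with step sizes independent of the delays. Qian et al. (2019) proved the nonconvex rate quoted above, with a step size of order $N^{1/3}/L$. SAGA (Defazio et al., 2014a) caches gradients and reaches the same rate (Reddi et al., 2016). Our Theorem 4 uses their algorithm, and our Theorem 3 uses the auxiliary sequence of Tsitsiklis et al. (1986). Overall, these works analyze particular weights and leave open what other weights could achieve.

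### 2.2 Lower Bounds via Hard Instances

For linear-span methods on nonconvex finite sums, the known lower bound is $\Omega(\sqrt N/\varepsilon^2)$ under average smoothness (Fang et al., 2018; Zhou & Gu, 2019). The $\varepsilon^{-4}$ bounds of Drori & Shamir (2020) and Arjevani et al. (2023) concern stochastic oracles. Tyurin (2026) bounds the running time of general asynchronous methods with heterogeneous data.

Closest to our question, Karimireddy et al. (2020) prove a lower bound for FedAvg with non-adaptive convex weights on strongly convex objectives. Glasgow et al. (2022) sharpen the convex bounds for FedAvg, and Wang (2026) treats local updates with a fixed filter shared by all clients. To our knowledge, no earlier result gives the $N/T$ barrier for arbitrary adaptive weights.

Our first construction builds on the chain of Carmon et al. (2020) and the smooth front indicator of Arjevani et al. (2023). The second uses the classical link between first-order methods and polynomials (see Arjevani et al., 2016), together with a discrete form of Carleman's resolvent estimate. In both, the main added ingredient is a block of coordinates that records the server's weights.

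## 3 Replacement Rules and Averaging Rules

### 3.1 Problem Setup

The objective is $F=\sum_{i=1}^N r_iF_i$, where $r$ is a positive probability vector. Clients compute exact gradients. We measure convergence by the best iterate or by

$$\mathcal A_T:=\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2 .$$

We write $e_i$ for the standard basis of $\mathbb R^N$. The Huber function $H_D(y)$ equals $y^2/2$ for $0\le y\le D$ and $Dy-D^2/2$ for $y>D$. The symbols $\kappa$ and $C$ denote small and large positive absolute constants.

### 3.2 Communication Protocol

We follow the protocol of MR.AsyncFL.

1. **Initialization.** In round 0, every client receives $w_0$. All caches equal $w_0$.
2. **Local update.** A client $i$ that received $w_s$ computes $w_s-\eta\nabla F_i(w_s)$. We call this a *job*.
3. **Exchange.** In round $t\ge1$, client $i_t$ uploads its result and receives $w_{t-1}$.
4. **Aggregation.** The server overwrites the cache of $i_t$ and forms $w_t$.

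The sequence $(i_t)$ is the *schedule*. A *gap* of a client is the number of rounds between two consecutive uploads, counting round 0 as an upload.

### 3.3 Client Contributions and Global Update

Let $w_t^{(j)}$ be the cache of client $j$ in round $t$. A **replacement rule** sets

$$w_t=\sum_{j=1}^Nc_t^{(j)}w_t^{(j)} \tag{1}$$

for an arbitrary probability vector $c_t$. Rolling FedAvg is the choice $c_t=r$. An **averaging rule** may choose any point in the convex hull of $w_0$ and *all* models uploaded so far. Every replacement rule is an averaging rule, and so is FedAsync. Our lower bounds hold for each realized sequence of weights, however it was chosen.

Let $U_t$ be the set of clients that have uploaded by round $t$. For $j\in U_t$, let $s_t(j)$ be the index of the global model from which $w_t^{(j)}$ was computed. Otherwise set $s_t(j)=0$. The *lag* is $t-s_t(j)$, and it is at most twice the largest gap of $j$. For fixed $t$, the nonzero indices $s_t(j)$ are distinct.

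The **backward path** of (1) moves from $t$ to $s_t(j)$ with probability $c_t^{(j)}$ and stops at 0.

## 4 Convergence Analysis

We state the assumptions first. The appendix contains all proofs.

**Assumption 1 (Objective).** *Each $F_i$ is 1-smooth, $\|\nabla F_i\|\le G$ with $G\ge1$, and $F(w_0)-\inf F\le1$. The dimension is unrestricted.*

For smoothness $L$ and initial gap $\Delta$, replace $\eta$ by $\eta L$ and measure gradients in units of $\sqrt{L\Delta}$.

**Assumption 2 (Client Weights).** *$r_i\le2/N$ for all $i$.*

This is the participation bound used in the rate of MR.AsyncFL. For the next assumption, fix an integer $R\ge64e^{42000}$ as an absolute constant. We have not optimized constants.

**Assumption 3 (Two Speeds).** *$N$ is even. Half of the clients are fast, with $r_i=\frac{2R}{(R+1)N}$, and half are slow, with $r_i=\frac{2}{(R+1)N}$. Every gap of client $i$ is at most $8/r_i$. Slow clients make at most $4T/R$ of the first $T$ uploads.*

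Assumption 3 implies Assumption 2 and bounds all gaps by $4(R+1)N$.

### 4.1 Moderate Step Sizes

The first lemma gives a chain in $u$ whose next link opens only when $v$ is small.

**Lemma 1 (Gated Chain).** *There are absolute constants $B,\rho\ge1$ such that, for all $K$ and $N$, some smooth $\Psi:\mathbb R^K\times\mathbb R^N\to[0,BK]$ satisfies $|\partial_{u_k}\Psi|\le B$, $\|\nabla_v\Psi\|\le1$, $\|\nabla^2\Psi\|\le B$, and the following.*

*(a) If $u_K\le2$, then $\|(u,v)-\nabla\Psi(u,v)\|\ge1$.*

*(b) Let $k\ge2$ and suppose that $u_j=0$ for all $j\ge k$. If $\partial_{u_j}\Psi\ne0$ for some $j\ge k$, then $u_{k-1}>1$ and $\|v\|\le2\rho$.*

We let client $i$ push $v$ in the direction $e_i-r$. Then $v$ is small only at averages over many clients, and many clients must have worked on each link before the next one opens.

**Theorem 1 (Lower Bound for Averaging).** *Let Assumption 2 hold, with $N\ge C$, $G\ge1$, $\eta>0$ and $0<\varepsilon\le\kappa/\sqrt{1+\eta}$. Put $n=\min\{N,G^2/\varepsilon^2\}$. There is an instance satisfying Assumption 1 on which, for every schedule and every averaging rule,*

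$$\|\nabla F(w_t)\|\ge\varepsilon\qquad\text{for all }t\le\frac{\kappa\,n}{(1+\eta)\varepsilon^2}. \tag{2}$$

*This remains true if jobs take any number of local steps of any sizes in $[0,\eta]$, and if the server may restart jobs.*

*If there are no restarts and the $i_t$ are independent with law $r$, then with probability at least $1/2$, (2) holds with $\sqrt{nN}$ in place of $n$.*

For $\eta\le1$, no averaging rule therefore improves on both the rate $N/T$ of full gradient descent and the rate $G/\sqrt T$ of SGD. This is so even though the client objectives in the instance differ only by linear terms.

### 4.2 Large Step Sizes

The bound (2) weakens as $\eta$ grows, and Theorem 4 will show that it must. A second instance handles large steps for replacement rules. Put $\sigma=G/(13R)$ and

$$z_k=-6R+2R\cos\frac{(2k+1)\pi}{2T+2}\quad(0\le k\le T),\qquad A=\operatorname{diag}(1-z_k).$$

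For $w=(u,v)\in\mathbb R^{T+1}\times\mathbb R^N$, define

$$\eta F_i(u,v)=H_{2\eta\sigma}(\|v\|)-\eta\sigma\langle e_i-r,v\rangle+\begin{cases}-H_{\eta\sigma}(\|u\|),& i\text{ fast},\\ H_{3\sqrt R\,\eta\sigma}(\|A^{1/2}u\|),& i\text{ slow}.\end{cases} \tag{3}$$

We start at $v_0=0$, with all coordinates of $u_0$ equal to $\sqrt{\eta/(5T+5)}$. Let $J=T/N$ and $\theta=e^{-6000R}$.

The gradient in $v$ charges the server for departing from the weights $r$. If that charge is small, the evolution of $u$ is governed by a polynomial that is exponentially large on the positive axis.

**Lemma 2 (Growth of the Path Polynomial).** *Let Assumption 3 hold, with $\eta\ge C$ and $J\ge C\log(\eta GT)$. Then (3) satisfies Assumption 1. If a replacement rule has $\mathcal A_T\le\theta\sigma^2/N$, there is a polynomial $P$ with nonnegative coefficients such that $u_{T,k}=u_{0,k}P(z_k)$ for all $k$, and*

$$P(2)\ge e^{J/100},\qquad P(R^{3/2})\le e^{42J}. \tag{4}$$

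The upper bound in (4) reflects how seldom the slow clients upload. It prevents $P$ from being small at all the negative points $z_k$. Write $\|P\|_*^2=\frac1{T+1}\sum_kP(z_k)^2$.

**Lemma 3 (No Cancellation).** *If $400\le J\le T$ and a polynomial $P$ with nonnegative coefficients satisfies (4), then $\|P\|_*\ge e^{J/200}/4$.*

Bounded gradients do not permit such growth, which gives our second lower bound.

**Theorem 2 (Error Floor for Replacement).** *Let $G\ge1$, $\eta\ge C$ and $T\ge CN\log(\eta GT)$. On the instance (3), for every schedule satisfying Assumption 3 and every replacement rule,*

$$\mathcal A_T\ge\kappa\,G^2/N .$$

### 4.3 A Matching Upper Bound

For Rolling FedAvg, let $p_t(s)$ be the probability that the backward path from $t$ visits $s\ge1$. Constants $C_\beta$ depend only on $\beta$.

**Lemma 4 (Mixing).** *Let Assumption 2 hold with $N\ge16$, and let the largest gap be $\tau\le\beta N$. Then $\pi_s=\lim_{t\to\infty}p_t(s)$ exists, and for $t>s$,*

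$$\pi_s\le\frac{C_\beta}N,\qquad|p_t(s)-\pi_s|\le\frac{C_\beta}Ne^{-(t-s)/(C_\beta N)} .$$

*Any $2\tau$ consecutive values of $\pi_s$ sum to at least 1.*

**Theorem 3 (Convergence of Fixed Weights).** *Under Assumption 1 and the hypotheses of Lemma 4, Rolling FedAvg with a step size depending only on $\beta$ satisfies $\mathcal A_T\le C_\beta G^2N/T$.*

## 5 An Example Separating Replacement from Averaging

Take the weights $r$ of Assumption 3. List the fast clients cyclically, and after every $R$ entries insert the next slow client, also cyclically. Start this periodic list at a uniformly random position.

The **session process** consists of blocks of four rounds. In each block, the next client on the list uploads twice. Then a client drawn independently from $r$ uploads twice.

Every round has $\Pr(i_t=i)=r_i$. Client $i$ recurs on the list within $1/r_i+1$ entries, so its gaps are at most $8/r_i$. By Markov's inequality, Assumption 3 holds with probability at least $3/4$.

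**Theorem 4 (Keeping Outdated Models).** *Under Assumption 1 and the session process, with $N\ge C$, there is an averaging rule with step size $\eta=CNT^2$ and $\mathbb E\mathcal A_T\le CG^2N^{2/3}/T$.*

The rule is minibatch SAGA. The point of the theorem is that its iterates are convex combinations of uploaded models, as long as the replaced ones remain available.

**Corollary 1 (Optimal Rate of Replacement).** *Let $G=1$, let $N\ge C$ be even, and let $T\ge N^2$. Under the session process and Assumption 1:*

1. *For each $0<\eta\le e^{\kappa T/N}$, there is an instance on which every replacement rule has $\mathbb E\mathcal A_T\ge\kappa N/T$.*
2. *Rolling FedAvg with a suitable constant step size has $\mathcal A_T\le CN/T$ on every instance.*
3. *An averaging rule with step size in the range of part 1 has $\mathbb E\mathcal A_T\le CN^{2/3}/T$ on every instance.*

**Comparison to MR.AsyncFL.** At $T=N^2$, Corollary 1 places the best time-averaged rate of replacement at $T^{-1/2}$, even without gradient noise. For the step size $\eta=T^{-1/2}$ used by MR.AsyncFL, Theorem 1 also excludes a best-iterate rate faster than $T^{-1/2}$, on every schedule and for every decay factor $\gamma$.

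The session process has bounded staleness and the required marginal participation probabilities. It does not meet the further condition $4\tau^2[(1-\gamma)^2+\gamma^2\max_ir_i]<1$ of the MR.AsyncFL analysis. No schedule with gaps at most $\tau$ does, since $\tau\ge N$ makes the left side at least $4N^2/(N+1)$.

## 6 Conclusion

We have shown that in a two-speed system with bounded staleness and $T\ge N^2$, no weighting of the latest client models improves the worst-case order of Rolling FedAvg, over the range of step sizes in Corollary 1. Retaining outdated models does improve it.

The two lower bounds differ in scope. Theorem 1 covers every schedule and the best iterate. Theorem 2 covers the time average, with one local step, a constant step size, and a very large constant speed ratio. Extending it to the best iterate, to small speed ratios, or to independent arrivals remains open.

## References

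Anonymous. MR.AsyncFL: Staleness-aware aggregation for asynchronous federated learning via model replacement. Under review, n.d.

Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 17, 2016.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Y. Chen, X. Sun, and Y. Jin. Communication-efficient federated deep learning with layerwise asynchronous model update and temporally weighted aggregation. *IEEE TNNLS*, 31(10), 2019.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NeurIPS*, 2014a.

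A. Defazio, T. Caetano, and J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. In *ICML*, 2014b.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2), 2015.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

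K. Mishchenko, F. Iutzeler, and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *SIAM Journal on Optimization*, 30(1), 2020.

X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.

S. Reddi, S. Sra, B. Póczos, and A. Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. In *NeurIPS*, 2016.

J. Tsitsiklis, D. Bertsekas, and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 31(9), 1986.

A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

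D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. In *ICML*, 2019.

## A Proof of Lemma 1

Fix smooth nondecreasing functions $h$ and $\varphi$ as follows. The function $h$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. The function $\varphi$ is nonnegative, and $\varphi'$ has compact support and is at least 3 on $[-1,2]$. Let $\rho=2+\sup h'\sup\varphi$. With the convention $u_0=2$, define

$$\Theta_k=1-h\Big(1+\sum_{j\ge k}h(2u_j)^2\Big),\qquad\Psi_0=\sum_{k=1}^Kh(u_{k-1})\varphi(u_k),$$

$$\Phi=\sum_{k=1}^Kh(u_{k-1})\varphi(u_k)\Theta_k,\qquad\Psi=\Psi_0-h(\|v\|/\rho)\,\Phi .$$

**Derivative bounds.** The $k$th term of $\Phi$ and its derivatives vanish unless $u_{k-1}>1$ and $u_j<1$ for all $j\ge k$. These sets are disjoint for different $k$.

The sum $S=\sum_{j\ge k}h(2u_j)^2$ has a bounded diagonal Hessian and satisfies $\|\nabla S\|^2\le CS$. The derivatives of $\Theta_k$ vanish unless $S\le1$. Hence $0\le\Phi\le\sup\varphi$, and the gradient and Hessian of $\Phi$ are bounded by absolute constants.

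The function $\Psi_0$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Also $0\le\Phi\le\Psi_0\le K\sup\varphi$. Together with the choice of $\rho$, this gives all the stated bounds.

**Part (a).** If $\|v\|>\rho$, then $\|v-\nabla_v\Psi\|\ge\rho-1\ge1$. Otherwise $\nabla_u\Psi=\nabla\Psi_0$. Take the first $k\ge1$ with $u_k\le2$. Then $h(u_{k-1})=1$, so

$$u_k-\partial_{u_k}\Psi\le u_k-\varphi'(u_k)\le-1 .$$

**Part (b).** Near the given point, $h(u_j)=h(2u_j)=0$ for all $j\ge k$. Thus $\Psi$ depends on these coordinates only through $(1-h(\|v\|/\rho))\,h(u_{k-1})\varphi(u_k)$. The first two factors must be nonzero. □

## B Proof of Theorem 1

**The instance.** Put

$$\kappa_1=\frac1{(12B)^2},\quad\lambda=\frac1{(1+B)(1+\eta)},\quad K=\Big\lfloor\frac{\kappa_1\lambda}{\varepsilon^2}\Big\rfloor,\quad m=\kappa_1n,\quad D=B\sqrt K+1+2\sqrt m .$$

The hypotheses ensure that $K\ge3$ and that $n$ exceeds any prescribed absolute constant. For $x=(u,v)$, set

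$$f_i(x)=H_D(\|x\|)-\Psi(x)-\sqrt m\,\langle e_i-r,v\rangle,\qquad F_i(w)=\frac{\varepsilon^2}\lambda f_i\Big(\frac{\lambda w}\varepsilon\Big),\qquad w_0=0 .$$

Then $F_i$ is $\lambda(1+B)$-smooth and $\|\nabla F_i\|\le2\varepsilon D\le G$. The linear terms cancel in $F$, so the initial gap is at most $\varepsilon^2BK/\lambda\le1$. Assumption 1 follows.

**Representation of the iterates.** Work in the coordinates $x=\lambda w/\varepsilon$. When $\|x\|\le D$, a local step of size $\eta'\le\eta$ moves $x$ a fraction $\eta'\lambda\le1$ of the way to $\nabla\Psi(x)+\sqrt m\,(0,e_i-r)$. This target has norm at most $D$. By induction, every local or global model has norm at most $D$ and has the form

$$x=\sum_qp_q\big[\nabla\Psi(x_q)+\sqrt m\,(0,e_{i(q)}-r)\big],\qquad p_q\ge0,\quad\sum_qp_q\le1. \tag{5}$$

Here $q$ ranges over the gradient evaluations on which $x$ depends, made by client $i(q)$ at $x_q$.

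Let $\nu_i=\sum_{q:i(q)=i}p_q$. The block $v$ is within distance 1 of $\sqrt m\,(\nu-\|\nu\|_1r)$. Since $\|r\|^2\le2/N$,

$$\|v\|\le2\rho\quad\Longrightarrow\quad\|\nu\|\le\frac{2\rho+1}{\sqrt m}+\sqrt{\frac2N}\le\frac C{\sqrt n}. \tag{6}$$

**Time per link.** Call an evaluation *$k$-active* if $\partial_{u_j}\Psi\ne0$ there for some $j\ge k$. Let $t_k\le\infty$ be the first round in which a job containing a $k$-active evaluation is handed out. These rounds are nondecreasing in $k$.

Let $k\ge2$ and $t_k<\infty$. Consider the first $k$-active evaluation of such a job handed out in round $t_k$. Its query point depends only on earlier evaluations of that job and on jobs uploaded by round $t_k$. None of these evaluations is $k$-active, so (5) gives $u_j=0$ for $j\ge k$.

Let $S$ be the set of owners of the $(k-1)$-active evaluations in (5). Lemma 1(b) and (6) give

$$1<u_{k-1}\le B\sum_{i\in S}\nu_i\le BC\sqrt{|S|/n}.$$

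Exclude the owner of the current job. At least $b:=\kappa_2n$ distinct clients remain, for an absolute $\kappa_2>0$. Each received a job in or after round $t_{k-1}$ and uploaded it by round $t_k$. Hence $t_k-t_{k-1}\ge b$, and $t_K\ge(K-1)b$.

For $t\le t_K$, the model $w_t$ has $u_K=0$. Lemma 1(a) now proves (2).

**Independent arrivals.** Without restarts, each interval $[t_{k-1},t_k]$ with $k\ge3$ contains $b$ pairs of rounds with the same uploader. If $t_K\le T$, at least half of these $K-2$ intervals have length at most $\ell=2T/(K-2)$.

There are then at least $b(K-2)/2$ pairs $s<t\le T$ with $t-s\le\ell$ and $i_s=i_t$. The expected number of such pairs is at most $2T\ell/N$. By Markov's inequality,

$$\Pr(t_K\le T)\le\frac{8T^2}{Nb(K-2)^2}\le\frac12\qquad\text{for }T\le\frac{(K-2)\sqrt{Nb}}4 .\qquad□$$

## C Proof of Lemma 2

**The instance.** Since $4RI\preceq A\preceq9RI$, each $F_i$ is $(9R/\eta)$-smooth and has gradient norm at most $(9R+4)\sigma\le G$. Define

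$$\alpha(u)=\min\Big\{1,\frac{\eta\sigma}{\|u\|}\Big\},\qquad\alpha'(u)=\min\Big\{1,\frac{3\sqrt R\,\eta\sigma}{\|A^{1/2}u\|}\Big\}\ge\alpha(u).$$

Then $\eta\nabla_uF_i$ equals $-\alpha u$ for fast clients and $\alpha'Au$ for slow clients. Therefore

$$\eta\langle\nabla_uF,u\rangle\ge\frac{-R+4R}{R+1}\,\alpha\|u\|^2\ge\alpha\|u\|^2. \tag{7}$$

Integrating along rays gives $F\ge0$. Also $F(w_0)\le9\|u_0\|^2/(2\eta)<1$. So Assumption 1 holds.

**What the gradient records.** By induction, $\|v_t\|\le2\eta\sigma$, and every upload of client $i$ has $v=\eta\sigma(e_i-r)$. Hence

$$\nabla_vF(w_t)=\sigma\sum_{j\in U_t}c_t^{(j)}(e_j-r).$$

For $j\in U_t$, define the excess weight $\chi_t^{(j)}=(c_t^{(j)}-r_j)_+$. It is at most $|\partial_{v_j}F(w_t)|/\sigma$. The hypothesis on $\mathcal A_T$ gives

$$\sum_{t=1}^T\sum_{j\in U_t}(\chi_t^{(j)})^2\le\theta J. \tag{8}$$

Call round $t\in[1,T]$ *saturated* if $\alpha(u_t)<1$. By (7), such a round has $\|\nabla F(w_t)\|\ge\sigma$. So at most $\theta J$ rounds are saturated.

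**The polynomial.** A fast job multiplies coordinate $k$ of $u$ by $2\alpha+(1-\alpha)$. A slow job multiplies it by $z_k\alpha'+(1-\alpha')$.

Run the backward path from $T$, treating the weights and iterates of the given run as fixed numbers. Consider a step from $t$ to $s$ through $j\in U_t$. Mark it *active* with probability $\alpha(u_s)$ if $j$ is fast, and $\alpha'(u_s)$ if $j$ is slow. Independently, mark it *excess* with probability $\chi_t^{(j)}/c_t^{(j)}$. Steps through $j\notin U_t$ receive no marks.

Let $n_f$, $n_s$ and $n_e$ count the active fast, active slow and excess steps. Unrolling (1) gives

$$u_{T,k}=u_{0,k}P(z_k),\qquad P(z):=\mathbb E[2^{n_f}z^{n_s}].$$

**A moment bound.** We claim that

$$\mathbb E[2^{n_f}z^{n_s}y^{n_e}]\le e^{42J}\qquad\text{if }1\le z\le R^{3/2},\ y\ge1,\ zy\le\theta^{-1/2}. \tag{9}$$

Let $X_t$ be this expectation for the path started at $t$. Put $\mu_j=2$ for fast clients, $\mu_j=z$ for slow clients, and $W_t^{(j)}=\mu_j(r_j+y\chi_t^{(j)})$. Conditioning on the first step gives

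$$X_t\le2zy+\sum_{j:s_t(j)\ge1}W_t^{(j)}X_{s_t(j)} .$$

Put $Y_t=e^{-t/N}X_t$. Since the nonzero indices $s_t(j)$ are distinct, Cauchy–Schwarz yields

$$Y_t^2\le8z^2y^2+2S_t\sum_{1\le s<t}Y_s^2,\qquad S_t=\sum_{j:s_t(j)\ge1}(W_t^{(j)})^2e^{-2(t-s_t(j))/N}. \tag{10}$$

To bound $\sum_tS_t$, use $(W_t^{(j)})^2\le2\mu_j^2r_j^2+8z^2y^2(\chi_t^{(j)})^2$. There are three contributions.

- The terms $2\mu_j^2r_j^2$ of the fast clients contribute at most $16J$.
- Over the time that one slow upload stays cached, its discount factors sum to at most $\sum_{k\ge1}e^{-2k/N}\le N/2$. There are at most $4T/R$ slow uploads, and their clients have $r_j\le2/(RN)$. They contribute at most $16z^2J/R^3\le16J$.
- By (8), the excess terms contribute at most $8z^2y^2\theta J\le8J$.

Thus $\sum_tS_t\le40J$. Iterating (10) gives $\sum_{t\le T}Y_t^2\le8z^2y^2Te^{80J}$. Hence $X_T\le\sqrt{8T/\theta}\,e^{41J}\le e^{42J}$, which proves (9).

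Taking $z=R^{3/2}$ and $y=1$ gives the upper bound in (4). Taking $z=1$ and $y=\theta^{-1/2}$, Jensen's inequality gives

$$\mathbb En_e\le\frac{84J}{\log(1/\theta)}\le\frac J{64R}.$$

**Length of the path.** Let $M$ be the number of steps. Their lags sum to $T$. Client $j$ has lag at most $16/r_j\le16RN$.

A non-excess step through $j\in U_t$ has conditional probability at most $r_j$. Such steps therefore contribute an expected lag of at most $16N$ per visit. At most one step passes through a client outside $U_t$. Consequently

$$T\le16N\,\mathbb EM+16RN(\mathbb En_e+1).$$

As $J\ge64R$, this gives $\mathbb EM\ge J/32$.

A step that is not active lands at 0 or at a saturated round. There are at most $1+\theta J\le J/64$ such steps. Therefore $\mathbb E[n_f+n_s]\ge J/64$, and Jensen's inequality gives $P(2)\ge2^{J/64}\ge e^{J/100}$. □

## D Proofs of Lemma 3 and Theorem 2

**Lemma 3.** Let $\widetilde P$ be the part of $P$ of degree at most $d=\lfloor J/500\rfloor$. The coefficients are nonnegative, so for $|z|\le8R$,

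$$|P(z)-\widetilde P(z)|\le(8/\sqrt R)^{d+1}P(R^{3/2})\le1,$$

by (4) and the choice of $R$.

Expand $\widetilde P(-6R+2R\xi)=\sum_{k\le d}b_k\mathsf T_k(\xi)$ in Chebyshev polynomials. They are orthogonal over the $T+1$ Chebyshev nodes, with mean squares at least $1/2$. Thus $|b_k|\le\sqrt2\,\|\widetilde P\|_*$.

The point $z=2$ corresponds to $\xi=3+1/R\le4$, where $\mathsf T_k(\xi)\le8^k$. Hence

$$e^{J/100}\le P(2)\le1+2\cdot8^d\|\widetilde P\|_*\le1+2e^{J/200}(1+\|P\|_*).$$

Since $J\ge400$, we obtain $\|P\|_*\ge e^{J/200}/4$. □

**Theorem 2.** Suppose that $\mathcal A_T\le\theta\sigma^2/N$. Lemmas 2 and 3 give $\|u_T\|\ge\|u_0\|e^{J/200}/4$.

On the other hand, each job moves its model by at most $\eta G$, so $\|u_T\|\le\|u_0\|+\eta GT$. Since $\|u_0\|=\sqrt{\eta/5}$, it follows that $e^{J/200}\le16\eta GT$. For large $C$, this contradicts $J\ge C\log(\eta GT)$. Thus $\mathcal A_T>\theta G^2/((13R)^2N)$. □

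## E Proof of Lemma 4

**Size.** Each index $s\ge1$ is handed to one client. A step therefore lands on $s$ with probability at most $2/N$, and only from $(s,s+2\tau]$.

At most $N/4$ clients have both a nonzero index $s_t(j)$ and lag at most $N/4$. With probability at least $1/2$, a step thus ends the path or has lag above $N/4$. The expected number of visits to $(s,s+2\tau]$ is at most $2(8\beta+1)$. Hence $p_t(s)\le C_\beta/N$ for $t>s$.

**Contraction.** Let $t_0\ge2\tau$. Suppose that $x_t\in[0,1]$ for $t>t_0-2\tau$, and that $x_t=\sum_jr_jx_{s_t(j)}$ for $t>t_0$. We claim that all $x_t$ with $t>t_0+6\tau$ lie in one interval of length $1-\mu$, where $\mu=4^{-32\beta-4}$.

Each client has a cached value $x_{s_t(j)}$ and a pending value, namely the last $x$ it received. If $x_t>1/16$ throughout $(t_0+2\tau,t_0+4\tau]$, the same holds later and the claim follows. Otherwise, fix $t$ in that window with $x_t\le1/16$.

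The clients whose cached value is at most $1/2$ have total weight at least $7/8$. Order them by their last upload. The shortest initial segment of weight at least $1/4$ has weight at most $3/8$. Call the remaining clients *safe*. They have weight at least $1/2$.

When a safe client last downloaded, the caches of the initial segment were already in place. So it received a value at most $7/8$. Both values of every safe client are therefore at most $7/8$.

Let $\ell=\lfloor N/8\rfloor$. During any $\ell$ rounds, safe clients of weight at least $1/4$ do not upload. Suppose that all safe values are at most $1-a$ at the start of such a period. Then all global values during it, and all safe values at its end, are at most $1-a/4$.

Since $2\tau/\ell\le32\beta$, induction gives $x_{t'}\le1-\mu$ on $[t,t+2\tau]$. All later values are averages of these, which proves the claim.

**Conclusion.** The sequence $t\mapsto p_t(s)$ obeys this recursion for $t>s$. Apply the claim repeatedly, after rescaling, with $t_0=s+2\tau,\ s+10\tau,\dots$. This proves convergence and both bounds. Finally, a path started late enough meets every window of $2\tau$ indices, so their limits $\pi_s$ sum to at least 1. □

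## F Proof of Theorem 3

It suffices to bound $T\mathcal A_T$ when $T$ is a multiple of $2\tau$. Define

$$g_t=\sum_{j\in U_t}r_j\nabla F_j(w_{s_t(j)}),\qquad\bar w_t=w_0-\eta\sum_{s=1}^t\pi_sg_s,\qquad\Gamma=\sum_{t=1}^T\|g_t\|^2 .$$

Unrolling (1) gives $w_t=w_0-\eta\sum_{s=1}^tp_t(s)g_s$. Lemma 4, with Young's convolution inequality and Cauchy–Schwarz, yields

$$\sum_{t=1}^T\|w_t-\bar w_t\|^2\le C_\beta\eta^2\Gamma,\qquad\|\bar w_t-\bar w_s\|^2\le\frac{C_\beta\eta^2}N\sum_{s<q\le t}\|g_q\|^2\quad(0\le t-s\le2\tau). \tag{11}$$

Each index $s\ge1$ is cached by one client, of weight at most $2/N$, for at most $2\tau$ rounds. Also $U_t=[N]$ for $t\ge\tau$. Smoothness of the $F_j$ and (11) therefore give

$$E:=\sum_{t=1}^T\|g_t-\nabla F(\bar w_{t-1})\|^2\le C_\beta(\eta^2\Gamma+NG^2).$$

For $\eta\le1$, the descent inequality is

$$F(\bar w_t)\le F(\bar w_{t-1})-\frac{\eta\pi_t}2\|\nabla F(\bar w_{t-1})\|^2+\frac{\eta\pi_t}2\|g_t-\nabla F(\bar w_{t-1})\|^2 .$$

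Summing gives $\sum_t\pi_t\|\nabla F(\bar w_{t-1})\|^2\le2/\eta+C_\beta E/N$.

Split $[1,T]$ into windows of length $2\tau$, each of total $\pi$-weight at least 1. Comparing the gradients within each window by (11), we get

$$\Gamma':=\sum_{t=1}^T\|\nabla F(\bar w_{t-1})\|^2\le4\tau\sum_{t=1}^T\pi_t\|\nabla F(\bar w_{t-1})\|^2+C_\beta\eta^2\Gamma\le C_\beta\Big(\frac N\eta+NG^2+\eta^2\Gamma\Big).$$

Moreover, $\Gamma\le2\Gamma'+2E$. For $\eta$ small in terms of $\beta$, the terms in $\eta^2\Gamma$ can be absorbed, which gives $\Gamma+\Gamma'\le C_\beta NG^2$. By (11), $T\mathcal A_T\le2\Gamma'+C_\beta\eta^2\Gamma\le C_\beta NG^2$. □

## G Proofs of Theorem 4 and Corollary 1

**The rule.** Let $b=\lceil N^{2/3}\rceil$ and $\alpha=1/(7(R+1))$. Start from $x_0=w_0$, and hold $w_t=x_k$ for $4bk\le t<4b(k+1)$. The second uploads of the $b$ random sessions in this phase reveal $\nabla F_i(x_k)$ for $i\in S_k$, the set of clients drawn.

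Let $q_i=1-(1-r_i)^b\ge br_i/2$ and $q=\min_iq_i$. Then $q^2b\ge(R+1)^{-2}$. Keep a table $h_i$, initially zero. With $\delta_i=\nabla F_i(x_k)-h_i$, set

$$g_k=\sum_ir_ih_i+\sum_{i\in S_k}\frac{r_i}{q_i}\delta_i,\qquad x_{k+1}=x_k-\alpha g_k,$$

and then put $h_i=\nabla F_i(x_k)$ for $i\in S_k$.

**The rate.** Let $V_k=\sum_ir_i\|\delta_i\|^2$, and let $\mathbb E_k$ condition on the earlier phases. We have $\mathbb E_kg_k=\nabla F(x_k)$.

The Efron–Stein inequality states that a function $Z$ of independent draws has variance at most $\sum_l\mathbb E\|Z-Z_l\|^2$, whenever $Z_l$ does not depend on draw $l$ (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Deleting a draw of client $i$ changes $g_k$ by at most $2\|\delta_i\|/b$. So the variance of $g_k$ is at most $4V_k/b$.

Young's inequality and $48\alpha^2\le q^2b$ give

$$\mathbb E_kV_{k+1}\le\Big(1-\frac q2\Big)V_k+\frac{3\alpha^2}q\mathbb E_k\|g_k\|^2\le\Big(1-\frac q4\Big)V_k+\frac{3\alpha^2}q\|\nabla F(x_k)\|^2 .$$

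Let $\Gamma=\sum_k\mathbb E\|\nabla F(x_k)\|^2$, summed over the phases that begin by round $T$. Since $V_0\le G^2$, summation gives

$$\frac4b\sum_k\mathbb EV_k\le\frac{16G^2}{qb}+\Gamma .$$

Smoothness of $F$ then yields $\alpha\Gamma\le1+\alpha^2\Gamma+8\alpha^2G^2/(qb)$, so $\Gamma\le CG^2$. Hence $T\,\mathbb E\mathcal A_T\le4b\Gamma\le CG^2N^{2/3}$.

**Convexity of the weights.** Write

$$x_k-x_0=-\sum_{l<k}\sum_{i\in S_l}a^{(k)}_{l,i}\nabla F_i(x_l).$$

A gradient enters with coefficient $\alpha r_i/q_i$. It gains $\alpha r_i$ in each later phase that begins with it in the table, and it loses $\alpha r_i/q_i$ once, when it is replaced. Thus $a^{(k)}_{l,i}\ge\alpha r_i$. Each phase adds at most $3\alpha$ to the total, so $\|a^{(k)}\|_1\le T$.

Let $M$ be the matrix whose column $(l,i)$ is $a^{(l)}$, padded with zeros. Its $\ell_1$ operator norm is at most $T$. The solution $\omega$ of $(\eta I+M)\omega=a^{(k)}$ satisfies

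$$x_k-x_0=\sum_{l,i}\omega_{l,i}\big(x_l-\eta\nabla F_i(x_l)-x_0\big).$$

For $\eta\ge2T^2/(\alpha\min_ir_i)$, we have $\|\omega\|_1\le2T/\eta\le1$ and $\eta\omega_{l,i}\ge\alpha r_i-2T^2/\eta\ge0$. So $x_k$ is a convex combination of $w_0$ and uploaded models. The choice $\eta=CNT^2$ suffices. □

**Corollary 1.** Let $C_2$ be the constant $C$ of Theorem 2.

If $\eta\le C_2$, apply Theorem 1 with $\varepsilon^2=\kappa'N/T$ for a small absolute $\kappa'$. Since $T\ge N^2$, we have $n=N$, and (2) covers all $t\le T$.

If $C_2<\eta\le e^{\kappa T/N}$, then $T/N\ge\sqrt T$ implies $T/N\ge C_2\log(\eta T)$ for small $\kappa$ and large $N$. Assumption 3 holds with probability at least $3/4$. On that event, Theorem 2 gives $\mathcal A_T\ge\kappa/N\ge\kappa N/T$. This proves part 1.

Part 2 is Theorem 3 with $\beta=4(R+1)$. Part 3 is Theorem 4, since $CNT^2\le e^{\kappa T/N}$ for large $N$. □
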